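# Limits of Characterizing Implicit Bias under Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** On underdetermined least squares problems, mirror descent converges to the interpolant closest to its initialization in Bregman divergence, and this remains true under affine constraints. Gunasekar, Lee, Soudry and Srebro (2018) asked whether a similar characterization holds under other constraints. We show that their formula fails on every non-affine closed convex set of dimension at least three. For projected gradient descent on nonnegative least squares, we determine which limits are possible, and prove that it is PSPACE-hard to decide whether the limit is the minimum norm solution.

## 1 Introduction

When many models fit the training data, the optimizer decides which one is learned. The most useful descriptions of this choice are static: they identify the limit as the solution of an explicit optimization problem, so the trajectory can be ignored.

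Gunasekar et al. (2018) gave such a description for mirror descent on linear regression. The limit is the Bregman projection of the initialization onto the interpolants, whatever the step-sizes. Their Theorem 1a extends this to affine constraints. They left general constraints as an open problem, and expected similar characterizations whenever several feasible models fit the data.

How far does their theorem extend? Where it fails, how large is the error? Could a different regularizer, perhaps one that depends on the data, describe the limit?

Earlier work gives some reasons for doubt. Alternating projections need not find the nearest point of an intersection, which motivates the algorithm of Dykstra (1983). The classical analysis of projected gradient descent gives convergence to some solution (Eicke, 1992), and Fejér monotonicity bounds its norm by twice the minimum (see Bauschke and Borwein, 1996). Dauber et al. (2020) ruled out classes of implicit regularizers for general convex objectives. Vardi and Shamir (2021) ruled out data-independent regularizers for a single ReLU neuron, where they also proved a factor two bound. These results do not say which constraint sets preserve the formula for least squares, and they leave room for an efficiently computable replacement.

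In Section 2 we show that, from dimension three on, only affine sets preserve the formula. In Section 3 we study nonnegativity constraints with the Euclidean potential. There, Fejér monotonicity is the only general restriction on the limit, so the factor two is sharp (Section 3.1). Our main result is that identifying the limit is PSPACE-hard (Section 3.2), although the minimum norm solution is computable in polynomial time. Section 3.3 shows that this hardness necessarily concerns high accuracy. All the negative results hold for every step-size sequence in the standard range. Proofs are in the appendices.

## 2 General Convex Constraints

Let $X\in\mathbb R^{N\times d}$ have rows $x_n$, and let $\mathcal L(w)=\frac12\|Xw-y\|^2$. Vector norms are Euclidean and matrix norms are spectral. For a closed convex set $\mathcal W$, write $\mathcal S=\{w\in\mathcal W:Xw=y\}$. The dataset is *realizable* if $\mathcal S\ne\emptyset$, which we assume throughout.

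### 2.1 Constrained mirror descent

Let $\psi$ be twice continuously differentiable and $1$-strongly convex on $\mathbb R^d$, with Bregman divergence $D_\psi$. Starting from $w_{(0)}\in\mathcal W$, the updates are

$$w_{(t+1)}=\arg\min_{w\in\mathcal W}\ \eta_t\langle w,\nabla\mathcal L(w_{(t)})\rangle+D_\psi(w,w_{(t)}).\tag{1}$$

We call the step-sizes *admissible* if $0<\eta_t\le1/\|X\|^2$ and $\sum_t\eta_t=\infty$. They give the standard inequality

$$\eta_t\big(\mathcal L(w_{(t+1)})-\mathcal L(u)\big)\le D_\psi(u,w_{(t)})-D_\psi(u,w_{(t+1)})\qquad\forall u\in\mathcal W.\tag{2}$$

As recalled in Appendix A, the iterates then converge to some $w_\infty\in\mathcal S$, and

$$\mathcal L(w_{(t)})\le\frac{D_\psi(w^*,w_{(0)})}{\sum_{i<t}\eta_i},\qquad\text{where }w^*=\arg\min_{w\in\mathcal S}D_\psi(w,w_{(0)}).\tag{3}$$

For affine $\mathcal W$, Gunasekar et al. (2018) prove that $w_\infty=w^*$.

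### 2.2 Non-affine sets

One inequality is enough to break this identity.

**Example 1.** Take $\psi=\frac12\|\cdot\|^2$, $\mathcal W=\{w:w[1]\ge0\}$, $w_{(0)}=0$ and the dataset $\{([1,1,1],3),\ ([-2,-2,6],2)\}$. Then $w^*=[1,1,1]$. Gradient steps preserve $w[1]-w[2]$, and projections can only increase it. The first gradient step reaches $\eta_0[-1,-1,15]$, which is infeasible. Hence $w_\infty[1]>w_\infty[2]$, even though the constraint is inactive at $w^*$.

A small copy of this example fits near the boundary of any non-affine set.

**Theorem 1.** *Let $\psi$ be as above, and let $\mathcal W$ be a closed convex set of dimension at least three that is not affine. There are an initialization $w_{(0)}\in\mathcal W$, a realizable dataset with two examples and a constant $c>0$ such that $\|w_\infty-w^*\|\ge c$ for all admissible step-sizes.*

In particular, the discrepancy persists as the step-sizes tend to zero.

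## 3 Nonnegativity Constraints

We now fix $\mathcal W=\mathbb R^d_+$, $\psi=\frac12\|\cdot\|^2$ and $w_{(0)}=0$. Eq. (1) becomes projected gradient descent for nonnegative least squares,

$$w_{(t+1)}=\big[w_{(t)}-\eta_tX^\top(Xw_{(t)}-y)\big]_+,\tag{4}$$

and $w^*$ is the nonnegative interpolant of minimum norm.

### 3.1 The possible limits

By eq. (2), the distance to every solution is nonincreasing. This is Fejér monotonicity, and it gives

$$\|u-w_\infty\|\le\|u\|\qquad\forall u\in\mathcal S.\tag{5}$$

Up to arbitrarily small errors, no further relation between $\mathcal S$ and $w_\infty$ holds in all dimensions.

**Theorem 2.** *Let $P\subset\mathbb R^m_+$ be a polytope, and let $0\ne\bar w\in P$ satisfy $\|u-\bar w\|\le\|u\|$ for all $u\in P$. For every $\epsilon>0$ there is a realizable dataset in some dimension $d\ge m$ such that, after padding $P$ and $\bar w$ with zeros:*

- *$\mathcal S$ is within Hausdorff distance $\epsilon$ of $P$;*
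- *$\|w_\infty-\bar w\|\le\epsilon$ for all admissible step-sizes.*

Taking $P=[1,2]$ and $\bar w=2$ gives datasets on which $w_\infty$ is arbitrarily close to $2w^*$. Together with eq. (5), this shows that

$$\sup\frac{\|w_\infty\|}{\|w^*\|}=2\qquad\text{and}\qquad\sup\frac{\|w_\infty-w^*\|}{\|w^*\|}=1,$$

where the suprema are over realizable datasets with $y\neq0$.

The proof turns the iterate through half a circle while losing almost none of the radius. Rotating a vector by many small projections is a classical device, used for instance by Hundal (2004).

### 3.2 Identifying the limit

Theorem 2 still allows $w_\infty$ to solve some tractable problem whose objective depends on $X$, $y$ and the step-size. Our main result excludes this.

**Theorem 3.** *There is a polynomial time algorithm that maps a quantified Boolean formula $\Phi$ to a realizable rational dataset with $N<d$ and a rational $\kappa>0$, with the following properties. The set $\mathcal S$ is a line segment, and for all admissible step-sizes:*

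- *if $\Phi$ is false, then $w_\infty=w^*$;*
- *if $\Phi$ is true, then $\|w_\infty-w^*\|\ge\kappa/2$.*

*Moreover, for two designated coordinates $i,j$, we have $w_\infty[i]>w_\infty[j]$ if and only if $\Phi$ is true.*

Evaluating quantified Boolean formulas is PSPACE-complete (Stockmeyer and Meyer, 1973). So it is PSPACE-hard to decide whether $w_\infty=w^*$ on a given dataset. It is equally hard to find the sign of the prediction at the test point $e_i-e_j$. Unless $\mathrm P=\mathrm{PSPACE}$, the limit cannot be described as the solution of a linear or convex quadratic program built from the data and step-size in polynomial time.

The closest result we know is that of Fearnley and Savani (2015): finding the optimum selected by the simplex method with Dantzig's rule is PSPACE-complete. Chatziafratis et al. (2019) simulate polynomial space computations by online gradient descent on a designed sequence of losses. Eq. (4) has no pivoting rule and uses one fixed convex loss. With a constant step-size, it iterates a single nonexpansive map.

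**Key property.** A variable confined between two moving bounds stays where it was last pushed, so it can store a bit. This is the play operator of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989). We stack such variables in a deformed cube, in the manner of Klee and Minty (1972), and give them rapidly decreasing scales. Each variable then drives the later ones and is barely disturbed by them. As one training example pulls the first coordinate from $0$ to $1$, the other coordinates enumerate all assignments and evaluate $\Phi$.

### 3.3 Approximating the limit

The datasets in Theorem 3 are badly conditioned, and $\kappa$ is exponentially small. A small gap is unavoidable.

**Theorem 4.** *Given a realizable rational dataset, a constant admissible rational step-size and $\epsilon\in(0,1)$, a point within $\epsilon\|w^*\|$ of $w_\infty$ can be computed*

*(a) in space polynomial in the input size and $\log(1/\epsilon)$;*

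*(b) in time polynomial in the input size and $1/\epsilon$.*

Thus, for constant step-sizes, distinguishing the two cases of Theorem 3 is PSPACE-complete. In part (b), $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$ unless $\mathrm P=\mathrm{PSPACE}$.

## 4 Summary

In dimension at least three, the Bregman projection formula extends to affine constraints and to no other convex constraints. For nonnegative least squares, eq. (5) is the complete dimension-free description of the possible limits, and identifying the actual limit is PSPACE-hard. For the squared loss, this answers the question of Gunasekar et al. (2018) in the negative.

The obstruction comes from the accumulated effect of the projections. Dual averaging (Nesterov, 2009) does not accumulate them: each of its iterates minimizes $D_\psi(\cdot,w_{(0)})$ among feasible points with the same predictions.

We have not treated strictly monotone losses, where a bounded accumulated effect would not change the limit direction. We also do not know whether constant accuracy is hard for the entropy potential or for semidefinite constraints. The proof of Theorem 4(b) covers neither case.

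## Appendix A. General convex constraints

### A.1 Convergence

Write $w=w_{(t)}$ and $w^+=w_{(t+1)}$. Optimality in eq. (1) gives

$$\eta_t\langle\nabla\mathcal L(w),w^+-u\rangle\le D_\psi(u,w)-D_\psi(u,w^+)-\tfrac12\|w^+-w\|^2.$$

Convexity and smoothness give

$$\mathcal L(w^+)-\mathcal L(u)\le\langle\nabla\mathcal L(w),w^+-u\rangle+\tfrac12\|X\|^2\|w^+-w\|^2.$$

Together these prove eq. (2). Taking $u=w$ shows that the loss is nonincreasing, and summing with $u=w^*$ proves eq. (3).

The iterates are bounded, so they have an accumulation point $u\in\mathcal S$. The sequence $D_\psi(u,w_{(t)})$ is nonincreasing and tends to zero along a subsequence. Hence $w_{(t)}\to u$.

### A.2 Proof of Theorem 1

**Step 1: Coordinates.** Restrict $\psi$ to the affine hull of $\mathcal W$. Neither this restriction nor an affine change of coordinates alters the updates or the divergences. Any affine equation in the new coordinates comes from an example in the old ones.

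Now $\mathcal W$ has an interior point and a nonempty boundary. The largest ball in $\mathcal W$ around that point touches the boundary at a point with a unique supporting hyperplane. Take the touching point as $w_{(0)}$ and as the origin. Choose coordinates in which $\nabla^2\psi(0)=I$ and $\mathcal W\subseteq\{w[1]\ge0\}$. Then:

- if $a[1]>0$, then $\epsilon a$ is interior to $\mathcal W$ for all small $\epsilon>0$;
- unit inner normals at boundary points tending to $0$ tend to $e_1$.

Below, $\epsilon\to0$, and all estimates are uniform in $t$ and in the step-sizes.

**Step 2: Data.** Let $a=[1,1,1,0,\dots,0]$, and set

$$x_1=\frac{\nabla\psi(\epsilon a)-\nabla\psi(0)}{\epsilon}=a+o(1),\qquad x_2=[-2,-2,6,0,\dots,0],\qquad y_n=\langle x_n,\epsilon a\rangle.$$

The point $\epsilon a$ is feasible and satisfies the optimality conditions for $w^*$, so $w^*=\epsilon a$. Choose $v=[1,-1,0,\dots,0]+o(1)$ orthogonal to $x_1$ and $x_2$.

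**Step 3: The effect of the constraint.** Eq. (2) with $u=w^*$ gives $\|w_{(t)}\|=O(\epsilon)$. Optimality in eq. (1) gives

$$\nabla\psi(w_{(t)})-\nabla\psi(0)=-\sum_{i<t}\eta_i\nabla\mathcal L(w_{(i)})+\sum_{i<t}n_i,\tag{6}$$

where $n_i$ is an inner normal at $w_{(i+1)}$, possibly zero. By Step 1, $n_i=\|n_i\|(e_1+o(1))$, so $\langle v,n_i\rangle\ge n_i[1]/2\ge0$.

We have $\nabla\mathcal L(0)[1]=(1+o(1))\epsilon$, and strong convexity gives $\|w_{(i+1)}-w_{(i)}\|=O(\eta_i\epsilon)$. So there is a constant $s_0>0$ such that $\nabla\mathcal L(w_{(i)})[1]\ge\epsilon/2$ whenever $\sum_{j<i}\eta_j<s_0$.

Take the first $t$ with $\sum_{i<t}\eta_i\ge s_0$. The first coordinate of the left side of eq. (6) is $w_{(t)}[1]+o(\epsilon)$, and $w_{(t)}[1]\ge0$. Hence $\sum_{i<t}n_i[1]\ge s_0\epsilon/4$.

Finally, pair eq. (6) with $v$ and let $t\to\infty$. Since $v$ is orthogonal to all gradients and to $\nabla\psi(w^*)-\nabla\psi(0)$,

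$$\langle v,\nabla\psi(w_\infty)-\nabla\psi(w^*)\rangle\ge s_0\epsilon/8.$$

Fix a small $\epsilon$. Continuity of $\nabla\psi$ at $w^*$ gives the constant $c$. ∎

## Appendix B. Prescribing the optimization path

### B.1 A tracking lemma

Fix a system $Aw=h$ with $\|A\|\ge1$, a vector $x$ and a scalar $\bar y$. A *guide* is a continuous piecewise linear path $p:[0,\Theta]\to\mathbb R^d_+$ such that:

1. $Ap(\tau)=h$ for all $\tau$.
2. $\rho(\tau)=\bar y-\langle x,p(\tau)\rangle$ is positive for $\tau<\Theta$ and zero at $\Theta$.
3. On each piece there are constant vectors $\mu,\nu,\zeta$ with

$$\dot p=x-A^\top\mu+\nu+\zeta,\qquad\nu\ge0,\qquad\langle\nu,p\rangle=0.\tag{7}$$

Its *defect* is $\mathcal E=\|p(0)\|+\int\|\zeta\|\,d\tau$. Let $B\ge1$ bound the number of pieces, $\Theta$, $\|x\|$, $\|\dot p\|$, $\|\mu\|$ and $\rho$.

**Lemma 5.** *Let $0<\delta\le1/B$, and run eq. (4) with admissible step-sizes on*

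$$\mathcal L(w)=\tfrac12\|Aw-h\|^2+\tfrac{\delta^2}2(\langle x,w\rangle-\bar y)^2.$$

*Define $\tau_0=0$ and $\tau_{t+1}=\tau_t+\eta_t\delta^2\rho(\tau_t)$. Then $\tau_t\uparrow\Theta$, and $\|w_{(t)}-p(\tau_t)\|\le\mathcal E+3B^2\delta$ for all $t$.*

*Proof.* We have $\eta_t\le1$ and $\rho(\tau)\le B^2(\Theta-\tau)$, so $\tau_t\le\Theta$. Since $\sum_t\eta_t=\infty$, the limit of $\tau_t$ is a zero of $\rho$, and thus equals $\Theta$.

Put $s_t=\tau_{t+1}-\tau_t\le B\delta^2$ and $\Delta_t=w_{(t)}-p(\tau_t)$. With $X$ the full data matrix, the update is

$$w_{(t+1)}=[w_{(t)}-\eta_tX^\top X\Delta_t+s_tx]_+.$$

Suppose first that $[\tau_t,\tau_{t+1}]$ lies in one piece. By eq. (7),

$$p(\tau_{t+1})=[p(\tau_t)+s_t(x-A^\top\mu+\zeta)]_+.$$

Let $\omega=(\delta^2\rho(\tau_t)\mu,\,0)$. Since projection is nonexpansive,

$$\|\Delta_{t+1}\|\le\|\Delta_t-\eta_tX^\top(X\Delta_t-\omega)\|+s_t\|\zeta\|.$$

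As $\eta_t\|X\|^2\le1$, the square of the first term is at most

$$\|\Delta_t\|^2-2\eta_t\langle X\Delta_t,X\Delta_t-\omega\rangle+\eta_t\|X\Delta_t-\omega\|^2\le\|\Delta_t\|^2+\eta_t\|\omega\|^2\le\|\Delta_t\|^2+s_tB^3\delta^2.$$

At most $B$ steps cross a breakpoint. For these, comparison with $p(\tau_t)=[p(\tau_t)]_+$ gives $\|\Delta_{t+1}\|\le\|\Delta_t\|+2Bs_t$.

Induction, using $\sqrt{(a+b)^2+c}\le a+\sqrt{b^2+c}$ for $a,b,c\ge0$, now gives

$$\|\Delta_t\|\le\mathcal E+\sqrt{\Theta B^3\delta^2}+2B^3\delta^2\le\mathcal E+3B^2\delta.\qquad∎$$

**Slack variables.** We will build paths $q$ in polyhedra $\{q\ge0:Gq\le h\}$. They will satisfy condition 2, and eq. (7) with $G$ in place of $A$, where $\mu\ge0$ is supported on rows that are tight throughout the piece.

For $0<\xi\le1$, the path $p=(q,\xi(h-Gq))$ is then a guide for $A=[G,\ \xi^{-1}I]$ and the vector $(x,0)$. To check eq. (7), keep $\mu$ and replace $\nu$ by $(\nu,\mu/\xi)$. The defect increases by at most

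$$\xi\Big(\|h-Gq(0)\|+\int\|G\dot q\|\,d\tau\Big).\tag{8}$$

### B.2 Proof of Theorem 2

**Step 1: A half circle.** Work in $\mathbb R^{m+1}$. Put $c=\bar w/2$, $r=\|c\|$, $a=c/r$ and $a'=e_{m+1}$. For $M\ge3$, $\theta=\pi/M$ and $0\le k\le M$, define

$$v_k=c+r\cos^k\!\theta\,\big(-\cos(k\theta)a+\sin(k\theta)a'\big),\qquad n_k=\sin(k\theta)a+\cos(k\theta)a'.$$

Then $v_0=0$, every $v_k$ is nonnegative, and $v_M\to\bar w$ as $M\to\infty$. Also $v_k-v_{k-1}=r\cos^{k-1}\!\theta\,\sin\theta\ n_k$.

For $1\le k\le M$, let $f_k(v)=\langle n_k,c-v\rangle$, so that $f_k(v_j)=r\cos^j\!\theta\,\sin((k-j)\theta)$. On the edge $[v_{k-1},v_k)$ we therefore have $f_k>0$, and $f_j\le0$ for all $j<k$.

The hypothesis on $\bar w$ says that $\langle a,u\rangle\ge r$ on $P$. Hence $f_1,\dots,f_M\le0$ on $P'=\operatorname{conv}(P\cup\{v_M\})$. Append affine functions $f_{M+1},\dots,f_{M'}$ so that $P'=\{v:f_k(v)\le0\text{ for all }k\le M'\}$.

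**Step 2: A guide.** For small $\lambda>0$, consider the polyhedron

$$\{(v,\sigma)\ge0:\ \lambda f_k(v)\le\sigma_k\text{ for all }k\le M'\},$$

with $\langle x,(v,\sigma)\rangle=-\sum_k\lambda^k\sigma_k$ and $\bar y=0$. The points of the polyhedron that attain $\bar y$ form $P'\times\{0\}$.

Let $v$ traverse the $k$th edge with velocity $\lambda^{k+1}n_k$, and put $\sigma_j=\lambda\max(f_j(v),0)$. Subdivide so that each $f_j$ has constant sign inside each piece. Where $f_j>0$, give row $j$ the multiplier $\mu_j=\lambda^j$. Elsewhere, give the constraint $\sigma_j\ge0$ that multiplier.

On the $k$th edge, $x-G^\top\mu+\nu$ then has zero $\sigma$-component, and its $v$-component is

$$-\sum_{j:f_j>0}\lambda^{j+1}\nabla f_j=\lambda^{k+1}(n_k+O(\lambda)).$$

Thus $\|\zeta\|=O(\lambda)\|\dot v\|$. The initial point has norm $O(\lambda)$, so the defect is $O(\lambda)$ for fixed $M$. Condition 2 holds by Step 1.

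Add slack variables and apply Lemma 5. The set $\mathcal S$ is $P'\times\{0\}$ with slack coordinates of size $O(\xi)$. Choosing $M$ large, and then $\lambda$, $\xi$ and $\delta$ small in that order, proves the theorem. ∎

## Appendix C. Hardness of identifying the limit

The proof of Theorem 3 has three parts:

1. A system of variables that move only when pushed evaluates $\Phi$.
2. A projected flow on a polytope follows this system.
3. Eq. (4) follows the flow, and three further coordinates record the answer.

### C.1 Evaluating a formula with lazy variables

Let $l\le r$ be continuous piecewise linear functions of time with $l(0)\le0\le r(0)$. The *lazy path* $u$ between them starts at $0$ and stays in $[l,r]$. It increases only while $u=l$, and decreases only while $u=r$. On an interval where both bounds are linear, it is obtained by clipping its initial value to $[l,r]$. In particular, it is piecewise linear. Writing $\operatorname{Var}$ for total variation,

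$$\operatorname{Var}u\le\operatorname{Var}l+\operatorname{Var}r,\qquad\|u-\tilde u\|_\infty\le\max(\|l-\tilde l\|_\infty,\|r-\tilde r\|_\infty),\tag{9}$$

where $\tilde u$ is the lazy path between $\tilde l$ and $\tilde r$. The first bound is immediate. For the second, whenever $u-\tilde u$ exceeds the right side we have $u>l$ and $\tilde u<\tilde r$, so $u-\tilde u$ cannot increase. The other sign is symmetric.

A *cascade* is a polytope $C\subset[0,1]^{m+1}$ that contains $0$ and has the form

$$0\le u_0\le1,\qquad l_i(u_0,\dots,u_{i-1})\le u_i\le r_i(u_0,\dots,u_{i-1})\quad(1\le i\le m).$$

Here $l_i$ is a maximum, and $r_i$ a minimum, of finitely many rational affine functions. We require $l_i\le r_i$ whenever the earlier variables satisfy their constraints. In the *ideal run* $\bar u$, we set $\bar u_0(\tau)=\min(\tau,1)$, and each later variable follows its lazy path.

**Lemma 6.** *From $\Phi$ one can construct in polynomial time a cascade with last variable $z=u_m$ such that:*

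*(a) exactly one point of $C$ has $u_0=1$, and it has $z=0$;*

*(b) if $\Phi$ is false, then $\bar z\equiv0$;*

*(c) if $\Phi$ is true, then $\bar z(\tau^*)=1$ for some $\tau^*\in[1/2,1)$.*

*Proof.* Write $\Phi=\mathsf Q_1b_1\cdots\mathsf Q_nb_n\,\phi(b)$ with $n\ge1$. Divide $[0,1]$ into $2^n$ equal *slots*, numbered from $0$.

**Clock.** Put $c_0=u_0$. For $i=0,\dots,n+1$, introduce variables $a_i,a_i'$ with

$$\max(0,2c_i-1)\le a_i\le c_i,\qquad c_i\le a_i'\le\min(1,2c_i,a_i+\tfrac12),$$

and abbreviate $c_{i+1}=2(a_i'-a_i)$. For $c_i\in[0,1]$ these intervals are nonempty, and $0\le c_{i+1}\le\min(1,4c_i,4(1-c_i))$.

While $c_i$ rises from $0$ to $1$, the lazy paths are $a_i=\max(0,2c_i-1)$ and $a_i'=c_i$. While it falls back, they are $a_i=c_i$ and $a_i'=\min(1,2c_i)$. In both cases $c_{i+1}=2\min(c_i,1-c_i)$. So in the ideal run, $c_i$ makes $2^i$ alternating strokes of duration $2^{-i}$, the first one upward.

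Define the *pulse* $E=2(c_{n+1}-a_{n+1})$. In the first half of each slot it goes from $0$ to $1$ and back, and in the second half it vanishes. At every feasible point,

$$0\le E\le\min\big(1,\,4^{n+2}(1-u_0)\big).\tag{10}$$

**Bits.** For $1\le i\le n$, introduce $b_i$ with

$$\max(0,1-2^n(1-c_i))\le b_i\le\min(1,2^nc_i).$$

This interval contains $c_i$. In the ideal run, $b_i$ is $0$ on upward strokes of $c_i$ and $1$ on downward strokes, except in the last $2^{-n-i}$ time units of a stroke. Thus, throughout the first half of slot $k$, the string $b_1\dots b_n$ is the binary expansion of $k$.

**Gates.** Negation is $f\mapsto1-f$. The conjunction of $f$ and $f'$ is a new variable $g$ with

$$\max(0,f+f'-1)\le g\le\min(f,f').$$

This interval is nonempty. It forces $g=0$ if one input is $0$, and forces $g$ to equal the other input if one input is $1$. Disjunction is obtained from these two gates. If a gate has value $1$ at time zero, we use $1-g$ as the variable, so that the run starts at the origin.

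**Registers.** Compute $V_n=\phi(b)$ with gates. For $i=n,\dots,1$, let $E_i=E\wedge\neg b_i$, and introduce $R_i$ with

$$\max(0,V_i-1+E_i)\le R_i\le\min\big(1,\ V_i+1-E_i,\ 4^{n+2}(1-u_0)\big).$$

This interval is nonempty by eq. (10). Set $V_{i-1}=R_i\vee V_i$ if $\mathsf Q_i=\exists$, and $V_{i-1}=R_i\wedge V_i$ otherwise. Finally, let

$$z=E\wedge b_1\wedge\dots\wedge b_n\wedge V_0.$$

**Correctness.** The last upper bound on $R_i$ matters only in the second half of the last slot. Before then, $R_i$ does not move while $E_i=0$, and it equals $V_i$ when $E_i=1$.

Suppose the registers are Boolean at the start of a slot. By downward induction on $i$, both $V_i$ and $R_i$ are Boolean and constant from the peak of the pulse to the middle of the slot. So the slot performs the following operation for $i=n,\dots,1$: if $b_i=0$, copy $V_i$ into $R_i$, and otherwise leave $R_i$ unchanged.

We claim that in a slot with $b_{i+1}=\dots=b_n=1$, the value of $V_i$ at the peak is the truth value of $\mathsf Q_{i+1}\cdots\mathsf Q_n\,\phi(b_1,\dots,b_i,\cdot)$. This is clear for $i=n$. Assume it for $i$, and consider a slot in which also $b_i=1$. Then $V_i$ is the value of the branch $b_i=1$. The register $R_i$ was last written in slot $b_1\dots b_{i-1}01\dots1$, so it holds the value of the branch $b_i=0$. This proves the claim for $i-1$.

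The variable $z$ vanishes outside the first half of the last slot. In that half no register moves, and $V_0$ is the truth value of $\Phi$. This proves (b) and (c).

If $u_0=1$, the constraints force $a_0=a_0'=1$. They force all other clock variables, bits and registers to be $0$. This determines every gate and gives $z=0$, proving (a). ∎

### C.2 A projected flow follows the ideal run

Let $Q$ be a polytope containing $0$, and let $N_Q(q)$ be its outer normal cone at $q$. We construct a *flow* with $q(0)=0$ and $\dot q\in e_0-N_Q(q)$.

At a point $q$, let $v=e_0-n$ be the element of least norm in $e_0-N_Q(q)$. This is the projection of $e_0$ onto the tangent cone, and $\langle n,v\rangle=0$. If $v\ne0$, move with velocity $v$ for as long as this is feasible. The vector $n$ remains normal along the closed segment. At its endpoint $v$ is no longer a feasible direction, so the next velocity has strictly smaller norm.

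The velocity is determined by the set of tight inequalities. If $Q$ has $k$ inequalities, the flow therefore has at most $2^k$ pieces, after which it rests at a maximizer of $q[0]$. Until then $q[0]$ strictly increases, because $\langle e_0,v\rangle=\|v\|^2$.

For the cascade of Lemma 6, choose an integer $K$ of polynomial bit size that exceeds both $2^k$ and the sum of the absolute values of all coefficients. Put

$$\epsilon=K^{-m-3}/100,\qquad Q=\{(\epsilon^iu_i)_{i=0}^m:u\in C\}.$$

**Lemma 7.** *The flow on $Q$ satisfies $|\epsilon^{-i}q(\tau)[i]-\bar u_i(\tau)|\le1/100$ for all $i$ and $\tau$.*

*Proof.* Let $Q_i$ be the polytope given by the constraints on the first $i+1$ coordinates. Let $q^i$ be its flow, and let $u^i$ be that flow in unscaled coordinates. Each coordinate of $u^i$ lies in $[0,1]$ and has at most $K$ linear pieces, so its variation is at most $K$.

Let $\tilde u$ be the lazy path between $l_i(u^{i-1})$ and $r_i(u^{i-1})$. By eq. (9), $\operatorname{Var}\tilde u\le K^2$. The path $\tilde q=(q^{i-1},\epsilon^i\tilde u)$ lies in $Q_i$.

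After subdividing, on each piece where $\tilde u$ moves it is pushed by a tight inequality

$$\pm\Big(u_i-\sum_{j<i}g_ju_j\Big)\ge\text{const},$$

whose sign is that of $\dot{\tilde u}$. In scaled coordinates, this inequality has inner normal $\pm(e_i-\sum_{j<i}g_j\epsilon^{i-j}e_j)$. Normals of $Q_{i-1}$, padded with a zero, are normals of $Q_i$. Therefore

$$\dot{\tilde q}\in e_0-N_{Q_i}(\tilde q)+\zeta,\qquad\|\zeta\|\le K\epsilon^{i+1}|\dot{\tilde u}|.$$

Monotonicity of the normal cone gives $\frac12\frac{d}{d\tau}\|q^i-\tilde q\|^2\le\|\zeta\|\,\|q^i-\tilde q\|$. Hence $\|q^i-\tilde q\|\le K^3\epsilon^{i+1}$, and each unscaled coordinate differs by at most $K^3\epsilon$.

Let $\Delta_i=\max_{j\le i}\|u^i_j-\bar u_j\|_\infty$. By eq. (9), $\Delta_i\le K\Delta_{i-1}+K^3\epsilon$. Since $\Delta_0=0$, we get $\Delta_m\le K^{m+3}\epsilon=1/100$. ∎

### C.3 Completing the proof of Theorem 3

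**Step 1: The dataset.** Write $Q=\{q\ge0:Gq\le h\}$, and take $x=e_0$ and $\bar y=1$. Stop the flow at the time $\Theta$ when it reaches $q[0]=1$. Its speed is at most $1$, so $\Theta\ge1$. It satisfies eq. (7) with $\zeta=0$.

On each piece, the normal vector is a nonnegative combination of linearly independent tight rows, all orthogonal to the velocity. The velocity and these multipliers therefore solve a nonsingular rational linear system of polynomial size. So the multipliers, the reciprocals of the speeds and $\Theta$ are at most $2^{\mathrm{poly}}$, where $\mathrm{poly}$ is a polynomial in the size of $\Phi$.

Add slack variables as in Appendix B.1. Also add three coordinates $\alpha,\beta,\gamma$ and the two equations

$$\alpha+\beta=\kappa,\qquad\beta+\gamma=\kappa(1+3z),\qquad\text{where }z=\epsilon^{-m}w[m].\tag{11}$$

Extend the guide by $(\alpha,\beta,\gamma)=\kappa(1,0,1+3z)$, with zero multipliers on the new equations. This adds at most $\kappa(2+3K)$ to the defect.

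By eq. (8), we can choose rational $\xi,\kappa\ge2^{-\mathrm{poly}}$ so that $\mathcal E\le\epsilon^m/200$. We can also take $B\le2^{\mathrm{poly}}$. Use the dataset of Lemma 5, which has $d-N=m+1$.

By Lemma 6(a), all coordinates except the three new ones are constant on $\mathcal S$. The new ones range over

$$(\alpha,\beta,\gamma)=(\kappa-\beta,\ \beta,\ \kappa-\beta),\qquad0\le\beta\le\kappa.$$

The minimum norm point has $\beta=2\kappa/3$. It is the only point of $\mathcal S$ at which $I=\alpha-\beta+\gamma$ vanishes. Note that gradient steps preserve $I$.

Since $w^*$ does not depend on $\delta$ and $\|w^*\|\le2^{\mathrm{poly}}$, we can choose a rational $\delta\ge2^{-\mathrm{poly}}$ with

$$3B^2\delta\le\epsilon^m/200,\qquad2B\delta^2\|w^*\|^2\le(\kappa/10)^2.$$

The whole construction takes polynomial time. By Lemma 5, $z_t=\epsilon^{-m}w_{(t)}[m]$ is within $1/100$ of $\epsilon^{-m}q(\tau_t)[m]$.

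**Step 2: False formulas.** Lemmas 6 and 7 give $0\le z_t\le0.02$ for all $t$. Also $\eta_t\le1/2$, since $\|X\|^2\ge2$. We claim that at all times

$$\beta=\alpha+\gamma,\qquad0\le\alpha,\gamma\le\kappa.$$

This holds initially. If it holds at time $t$, the gradient step produces

$$\alpha^+=(1-2\eta_t)\alpha+\eta_t(\kappa-\gamma),\qquad\gamma^+=(1-2\eta_t)\gamma+\eta_t\big(\kappa(1+3z_t)-\alpha\big),$$

and $\beta^+=\alpha^++\gamma^+$. Both displayed values lie in $[0,\kappa]$, so the projection does not change these three coordinates. This proves the claim.

Hence $I=0$ in the limit, and $w_\infty=w^*$. In particular, $\alpha<\beta$ there.

**Step 3: True formulas.** Let $t_1$ be the first index with $\tau_{t_1}\ge\tau^*$. Then $\tau_{t_1}-\tau^*\le B\delta^2\le\epsilon^m/100$. The flow has speed at most $1$, so Lemmas 6 and 7 give $z_{t_1}\ge0.97$.

Since $\tau_{t_1}\ge1/2$, we have $\sum_{t<t_1}\eta_t\ge1/(2B\delta^2)$. By eq. (3) and the choice of $\delta$, both residuals in eq. (11) are at most $\kappa/10$ in absolute value for all $t\ge t_1$. At time $t_1$, using $\alpha\ge0$,

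$$I\ge(\beta+\gamma)-2(\alpha+\beta)\ge(3.81-2.2)\kappa>1.6\kappa.$$

A later step can decrease $I$ only by projecting $\beta$ to zero. After such a step, the residual bounds give $I=\alpha+\gamma\ge1.8\kappa$. Thus $I\ge1.6\kappa$ for all $t\ge t_1$.

On $\mathcal S$ we have $I=2\kappa-3\beta$, so the limit has $\beta<\kappa/6$. Therefore $\|w_\infty-w^*\|\ge\kappa/2$, and $\alpha>\beta$ in the limit. ∎

## Appendix D. Approximating the limit

We prove Theorem 4. If $w^*=0$, then $w_\infty=0$. Otherwise $R=\frac12\|w^*\|^2$ lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

Hoffman's (1952) bound for rational systems gives $\operatorname{dist}(w,\mathcal S)^2\le H\mathcal L(w)$ for all $w\ge0$, with $H=2^{\mathrm{poly}}$. Fejér monotonicity gives $\|w_{(t)}-w_\infty\|\le2\operatorname{dist}(w_{(t)},\mathcal S)$. With eq. (3), this yields

$$\|w_{(t)}-w_\infty\|^2\le\frac{4HR}{\eta t}.\tag{12}$$

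**(a)** Simulate $O(H/(\eta\epsilon^2))$ steps. Each step is nonexpansive, so rounding errors only add. Polynomially many bits therefore suffice for the iterate and the step counter.

**(b)** We replace most of the run by proximal steps of increasing length. The comparison uses the interpolation technique of Ambrosio et al. (2008, Chapter 4).

Let $t_0=\lceil16/\epsilon^2\rceil$ and $\theta=1/t_0$. Put $v_0=w_{(t_0)}$, so that $\eta\mathcal L(v_0)\le\theta R$. Define

$$v_{j+1}=\arg\min_{v\ge0}\ \lambda_j\mathcal L(v)+\tfrac12\|v-v_j\|^2,\qquad\lambda_j=\eta(1+\theta)^j.$$

By optimality, these points satisfy eq. (2) with step-sizes $\lambda_j$. In particular, their losses are nonincreasing and $\sum_j\lambda_j\mathcal L(v_{j+1})\le R$.

Place $w_{(t_0+k)}$ at time $k\eta$, and $v_j$ at time $\sum_{i<j}\lambda_i$. At time $s$, let $W$ be one of the two neighboring iterates of the first sequence, chosen at random with the linear interpolation weights. Define $V$ independently in the same way for the second sequence. Let $w^+$ and $v^+$ be the later neighbors.

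The function $F(s)=\frac12\mathbb E\|W-V\|^2$ is continuous, and $F(0)=0$. Applying eq. (2) to each sequence gives, away from the grid points,

$$F'(s)\le\big(\mathbb E\mathcal L(V)-\mathcal L(w^+)\big)+\big(\mathbb E\mathcal L(W)-\mathcal L(v^+)\big).$$

Group the terms by sequence, integrate, and sum by parts:

$$F(s)\le\frac\eta2\mathcal L(v_0)+\frac12\sum_j\lambda_j\big(\mathcal L(v_j)-\mathcal L(v_{j+1})\big)\le\eta\mathcal L(v_0)+\frac\theta2\sum_j\lambda_j\mathcal L(v_{j+1})\le\frac32\theta R.$$

Take the first $J$ with $s=\sum_{j<J}\lambda_j\ge H/\theta$. Then $J$ is polynomial in the input size and $1/\epsilon$. At this time $V=v_J$, so some neighboring iterate satisfies $\|w_{(t)}-v_J\|^2\le3\theta R$. This iterate has $\eta t\ge s$, because $t_0\ge1$. Eq. (12) now gives

$$\|v_J-w_\infty\|\le(\sqrt3+2)\sqrt{\theta R}<\tfrac34\epsilon\|w^*\|.$$

Each proximal step is a rational convex quadratic program, which can be solved exactly in polynomial time (Kozlov et al., 1979). All steps are nonexpansive, so rounding to polynomially many bits after each one adds at most $\epsilon\|w^*\|/4$ to the error. ∎
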